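# Investing α-wealth by the sample: online FDR control for A/B/n tests that pays for peeking only once

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sequential experiments are run one after another, two corrections are usually stacked. An always valid $p$-value accounts for continuous monitoring, and an online false discovery rate (FDR) algorithm lowers the level of each test. We ask how many samples these corrections really need to cost. We propose a procedure that releases α-wealth per sample rather than per experiment, and we obtain three results. (i) For every stream of A/B tests with unknown effects, the iterated-logarithm cost of making discoveries is paid once for the whole stream. The cost of multiplicity is the logarithm of a ratio of sample sizes, with optimal leading constant, and the number of experiments does not appear. (ii) For best-arm experiments with a control, FDR control at all times is achieved within a constant factor of the usual sample complexity bound for uncorrected testing. (iii) On some streams of $J$ experiments, every procedure that fixes each level in advance from a LORD-type budget is worse by a factor of order $\log J$. On others, even uncorrected always valid testing is worse by an unbounded factor.

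## 1 Introduction

An experimentation platform compares a default with one or more alternatives, watches the results as they arrive, and moves on once a decision can be made. Yang, Ramdas, Jamieson and Wainwright [1] gave this practice a doubly sequential framework. An online FDR algorithm hands experiment $j$ a level $\alpha_j$. A bandit algorithm then collects data, and an always valid $p$-value is compared with $\alpha_j$.

Consider an A/B test with standardized effect $\theta_j>0$, and let $h_j\approx 2/\theta_j^2$. A scientist who knew $\theta_j$ and had only this test to run would need about $h_j\log(1/\alpha)$ observations. The doubly sequential framework needs on the order of
$$
h_j\big[\log(1/\alpha_j)+\log\log h_j\big].
$$
There are two penalties here. (1) The term $\log\log h_j$ pays for continuous monitoring, and by a theorem of Farrell [2] no single test can avoid it. (2) The term $\log(1/\alpha_j)$ pays for multiplicity. It grows with the number of unsuccessful experiments, even if those were dismissed after a handful of samples.

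Each penalty is justified when its problem is viewed alone. The scientist, however, asks only for an error guarantee over the stream. *Must every discovery pay both penalties?*

We show that the answer is no. Let $H$ be the sum and $h_*$ the maximum of $h_j$ over the non-null experiments, and let $N_0$ be the number of observations spent on null experiments. Our procedure controls the FDR at all times. For every $\eta\in(0,1]$, the expected number of observations it spends on non-null experiments is at most
$$
(1+\eta)\,H\Big[\log\frac1\alpha+\log\Big(1+\frac{\mathbb E N_0}{H}\Big)\Big]+O\Big(\frac{H+h_*\log\log(e+h_*)}{\eta}\Big).
$$
This holds for all effect sizes in any order. The procedure assigns no level to an experiment. Instead, each discovery earns wealth that is paid out over later *samples*, on the time scale of the experiment that earned it.

Section 2 gives the setup, earlier work and a meta-algorithm. Section 3 states the guarantees, and Section 4 the lower bounds. The proofs are in Section 5, and Section 6 discusses limitations.

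## 2 Formal setup and a meta-algorithm

We use the model of [1]. Experiments $j=1,2,\dots$ are run in order. Experiment $j$ has a control arm $0$ and $K=K(j)\ge1$ alternatives. Pulls are independent, and those of arm $i$ are identically distributed and $1$-sub-Gaussian with mean $\mu_{j,i}$. Given a margin $\epsilon\ge0$, define
$$
\theta_{j,i}=\frac{\mu_{j,i}-\mu_{j,0}-\epsilon}{\sqrt2},\qquad \theta_j=\max_{i\ge1}\theta_{j,i}.
$$
The experiment is *null* if $\theta_j\le0$. It ends when an alternative is adopted, which is a *discovery* ($R_j=1$), or when it is *abandoned* ($R_j=0$).

A *step* is either a single pull or a *duel*. A duel pulls an alternative $i$ and the control once each and records $Y=(X_i-X_0-\epsilon)/\sqrt2$, which is $1$-sub-Gaussian with mean $\theta_{j,i}$. Experiment $j$ takes $T_j\ge1$ steps and ends at time $\tau_j=T_1+\dots+T_j$, with $\tau_0=0$.

For a given $J$, write $N=\tau_J=N_0+N_1$, where $N_0$ and $N_1$ count the steps in null and non-null experiments. Let $\mathcal H_1$ be the set of non-null $j\le J$, and put
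$$
h_j=2\lceil\theta_j^{-2}\rceil,\qquad H=\sum_{j\in\mathcal H_1}h_j,\qquad h_*=\max_{j\in\mathcal H_1}h_j,\qquad \ell_*=\log\log(e+h_*).
$$
Throughout, $C$ is a universal constant that may change from line to line, and $\log_+x=\max\{\log x,0\}$.

### 2.1 Goals and obstacles

We call a discovery *false* if the adopted arm has $\theta_{j,i}\le0$. This includes every discovery in a null experiment. Let $V(J)$ and $D(J)$ be the numbers of false and of all discoveries among the first $J$ experiments, and set
$$
\mathrm{FDP}(J)=\frac{V(J)}{D(J)\vee1},\qquad \mathrm{mFDR}(J)=\frac{\mathbb E V(J)}{\mathbb E D(J)+1}.
$$
We want to control the mFDR and also $\mathbb E\sup_J\mathrm{FDP}(J)$, which bounds the FDR at every fixed or random time. We also want each non-null experiment to end in a discovery with probability at least $1-\beta$, for a chosen $\beta\le1/2$. Subject to this, $\mathbb EN$ should be small.

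Online FDR algorithms [3, 4, 5] choose $\alpha_j$ before experiment $j$ starts. So do the applications of e-LOND to sequential experiments by Xu and Ramdas [6] and Sandoval et al. [7]. Yao, Sun and Gang [8] let the level of a running test rise when a concurrent test makes a discovery, and they compare it with an always valid $p$-value [9]. The difficulty with choosing a level in advance is that one does not yet know whether the experiment will be expensive. The level must also cover infinitely many looks, most of which never take place.

Sample complexity has mostly been studied in other models. Jamieson and Jain [10] consider $n$ hypotheses that can all be sampled at any time. They obtain FDR control with about $n\Delta^{-2}$ samples up to iterated logarithms, where $\Delta$ is the smallest positive effect. Lin et al. [11] treat more general hypotheses in that model. Schmit, Shah and Johari [12] optimize a stream of tests under a known prior. For a single best-arm problem, the bound conjectured by Chen and Li [13] and proved by Aronow, Kallus and Lopatto [14] has only one iterated-logarithm term, but it also has an unavoidable term for the entropy of the gaps. We will see that discoveries in a stream need no such entropy term.

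### 2.2 A meta-algorithm

Let
$$
g(u)=\frac1{(e+u)\log^2(e+u)},
$$
a decreasing probability density on $[0,\infty)$. The *flow* at step $t$ is
$$
f_t=g(t)+\sum_{i:\,R_i=1,\ \tau_i<t}\frac1{T_i}\,g\Big(\frac{t-\tau_i}{T_i}\Big). \tag{1}
$$
It is known before step $t$, and it decreases during each experiment. We write $\varphi_j=f_{\tau_j}$ for its smallest value in experiment $j$.

> **Procedure 1 (investing by the sample).** Fix $a\in(0,1/e]$.
>
> 1. During an experiment, the scientist may pull arms freely, abandon the experiment, or nominate an alternative for a *trial*.
> 2. A trial is a run of fresh duels $Y_1,Y_2,\dots$ between the nominee and the control. If its $m$-th duel is step $t$ of the stream, that duel receives the stake $b_m=a\min\{f_t,1/m\}$.
> 3. The capital of the trial after $n$ duels is
> $$W_n=\sum_{m=1}^n b_m\prod_{s=m}^n\exp\Big(\frac{Y_s}{\sqrt m}-\frac1{2m}\Big).$$
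> As soon as $W_n\ge1$, the nominee is adopted and the experiment ends.
> 4. The scientist may close a trial earlier, in which case its capital is lost.

Formula (1) is modeled on LORD [4, 5], with two changes: the clock counts samples, and each reward is spread out in proportion to $T_i$. The capital is a weighted Shiryaev–Roberts statistic, as used in change detection [15]. The stake placed at duel $m$ bets on an effect of size $m^{-1/2}$. Wealth is therefore spent on small effects only in trials that actually last long.

## 3 Concrete procedures with guarantees

### 3.1 FDR control

**Theorem 1.** *Whatever non-anticipating choices the scientist makes, Procedure 1 satisfies*

*(a) $\mathrm{mFDR}(J)\le a$ for all $J$;*

*(b) $\mathbb E\sup_J\mathrm{FDP}(J)\le e\,a\log(1/a)$.*

Part (b) adapts the martingale method of Katsevich and Ramdas [16]; see also [17]. For mFDR control at level $\alpha\le1/e$ we take $a=\alpha$. To control both quantities at level $\alpha$ we solve
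$$
e\,a\log(1/a)=\alpha. \tag{2}
$$
Then $\log(1/a)=\log(1/\alpha)+1+\log\log(1/a)$, which is at most $(1+\eta)\log(1/\alpha)+C/\eta$. Hence the bounds below also hold with $\alpha$ in place of $a$.

### 3.2 A/B tests

**Theorem 2.** *Let $K=1$, and let each experiment consist of one trial. Suppose that the scientist abandons only at times when $Y_1+\dots+Y_n\le0$, and that null experiments end almost surely. Then for every stream, every $J$ with $H>0$, and every $\eta\in(0,1]$,*
$$
\mathbb EN_1\le(1+\eta)H\Big[\log\frac1a+\log\Big(1+\frac{\mathbb EN_0}H\Big)\Big]+\frac C\eta\,(H+h_*\ell_*). \tag{3}
$$

The procedure does not depend on $\eta$ or $J$. We will often use the elementary inequality
$$
\log(1+x)\le\eta x+\log(1/\eta)\qquad(x\ge0,\ 0<\eta\le1). \tag{4}
$$
Together with (3), it bounds the total cost:
$$
\mathbb EN\le(1+\eta)\Big[\mathbb EN_0+H\log\frac1a\Big]+\frac C\eta\,(H+h_*\ell_*). \tag{5}
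$$
The bracket is the cost of dismissing the nulls, plus the first-order cost of uncorrected likelihood ratio tests that *know* every positive effect.

One admissible rule abandons at $n=2^r$, $r\ge1$, if
$$
Y_1+\dots+Y_n\le-\sqrt{2n\log(2r^2/\beta)}. \tag{6}
$$
A union bound shows that its power is at least $1-\beta$. If $\theta_j<0$, a check with $n\theta_j^2\ge8\log(2r^2/\beta)$ fails to stop with probability at most $e^{-n\theta_j^2/8}$. Hence $\mathbb ET_j\le Cx\log(\log(ex)/\beta)$, where $x=1\vee\theta_j^{-2}$.

### 3.3 Best-arm experiments with a control

We drop the index $j$ from the means. Put $\nu_0=\mu_0+\epsilon$ and $\nu_i=\mu_i$ for $i\ge1$. Let $i_\star$ maximize $\nu_i$ over $0\le i\le K$, and let $\Delta=\sqrt2\,\theta_j$. For $i\ne i_\star$ define the effective gap
$$
\widetilde\Delta_i=\max\big\{\nu_{i_\star}-\nu_i,\ \min\{\epsilon,\Delta\}\big\}.
$$
These are the effective gaps of [1, Proposition 2], and we assume that they are positive. With $x_i=1\vee\widetilde\Delta_i^{-2}$, set
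$$
B_j(\delta)=\sum_{i\ne i_\star}x_i\log\frac{(K+1)\log(ex_i)}\delta .
$$
Nominees are chosen by a variant of successive elimination [18].

> **Algorithm 1 (nomination at confidence $\delta$).** All arms start active. For $q=1,2,\dots$:
>
> 1. Estimate $\nu_i$ for each active arm from $\lceil2\cdot4^q\log(4(K+1)q^2/\delta)\rceil$ fresh pulls.
> 2. Deactivate each arm whose estimate is more than $3\cdot2^{-q}$ below the largest estimate.
> 3. If only one arm is active, return it. If the control was deactivated in phase $q-4$ or earlier and $5\cdot2^{-q}\le\epsilon$, return any active arm.

> **Procedure 2.** Within Procedure 1, run each experiment in rounds $r=1,2,\dots$ until it ends:
>
> 1. Run Algorithm 1 afresh at confidence $\delta_r=\beta/(2r^2)$, cutting it off after $2^r$ pulls.
> 2. If it returns the control, abandon the experiment. If it returns an alternative, give that arm a trial, and close the trial if $2^r$ duels pass without adoption.

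**Theorem 3.** *Under Procedure 2, for every stream and every $J$:*

*(a) each non-null experiment, with probability at least $1-\beta$, adopts an arm $i$ with $\mu_i>\mu_0+\epsilon$ and $\mu_i\ge\max_k\mu_k-\epsilon$;*

*(b) the expected total number of pulls is at most*
$$
C\sum_{j\le J}B_j(\beta)+CH\log\frac1a .
$$

The corresponding bound in [1] is of order $\sum_jB_j(\alpha_j)$, with power $1-\alpha_j$. Under the global null it contains a factor of order $\log J$. Theorem 3 replaces every $\alpha_j$ by the constant $\beta$. The FDR level is charged only to the gap between the best alternative and the control, and only in non-null experiments.

## 4 Lower bounds

In this section $K=1$ and duels are $\mathcal N(\theta_j,1)$. A *procedure* is any randomized rule that decides each experiment before starting the next, and that ends it almost surely if $\theta_j\ne0$. It has *power $1-\beta$* if, on every stream of nonzero effects, each non-null experiment is a discovery with probability at least $1-\beta$. The streams below are random, and expectations include this randomness.

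### 4.1 Arbitrary procedures

**Theorem 4.** *Let $\alpha,\pi\in(0,1/2]$, $\rho>0$ and $J\ge1/\pi$, and let $\theta>0$ be such that $\theta^{-2}$ is an integer. Draw the effects independently, equal to $\theta$ with probability $\pi$ and to $-\rho\theta$ otherwise. Every procedure that has power $1-\beta$, and $\mathrm{mFDR}(J)\le\alpha$ on all streams, satisfies*
$$
\mathbb EN_1\ge\frac{\mathbb EH}{(1+\rho)^2}\Big[(1-\beta)\log\frac1{8\alpha\pi}-\log2\Big].
$$

On these streams, rule (6) gives $\mathbb EN_0\le c(\theta,\rho,\beta)\,\mathbb EH/\pi$. The map $(H,n)\mapsto H\log(1+n/H)$ is concave, so (3) with $a=\alpha$ yields
$$
\mathbb EN_1\le(1+o(1))\,\mathbb EH\log\frac1{\alpha\pi}\qquad\text{as }\alpha\pi\to0.
$$
Since $\rho$ and $\beta$ can be arbitrarily small, neither logarithm in the bracket of (3) can have a coefficient below one. The term $h_*\ell_*$ cannot be removed either. For $J=1$ it is Farrell's bound [2], which also follows from Lemma 4 below.

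### 4.2 Procedures that fix their levels in advance

Call a procedure *level-first* if, before experiment $j$, it announces a number $\alpha_j$ such that the conditional probability of a discovery is at most $\alpha_j$ whenever $\theta_j\le0$. Both the level and the test may depend on all earlier data. Call it *budgeted* if in addition, almost surely,
$$
\sum_{j\le J}\alpha_j\le\alpha\,(1+D(J)).
$$
This covers LORD, LORD++, LOND and e-LOND combined with any always valid $p$-values or e-processes. It covers them even when the test is tuned to the effect sizes seen so far.

**Theorem 5.** *Let $\alpha\le1/40$, $\beta\le1/10$, $\pi\in(0,1]$, $m\in\mathbb N$ and $J\ge1/\pi$. Put*
$$
\Lambda=50+10\log\frac m{\alpha\pi},\qquad \vartheta_k=\sqrt\pi\,\Lambda^{-k}.
$$
*Draw the effects independently, equal to $-1$ with probability $1-\pi$ and to $\vartheta_k$ with probability $\pi\vartheta_k^2/\sum_{l=1}^m\vartheta_l^2$, for $k=1,\dots,m$.*

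*(a) Every budgeted level-first procedure with power $1-\beta$ has $\mathbb EN_1\ge\frac14\,\mathbb EH\,\log\frac m{32\alpha\pi}$.*

*(b) Every level-first procedure with power $1-\beta$ and all $\alpha_j\le1/10$, budgeted or not, has $\mathbb EN_1\ge\frac14\,\mathbb EH\,\log m$.*

*(c) Procedure 1 with (2) and (6) has $\mathbb EN\le C\,\mathbb EH\,\log\frac1{\alpha\beta}+C\,\mathbb E[h_*\ell_*]$.*

*(d) Take $\pi=1$ and reverse the signs of the effects. Then every procedure that has power $1-\beta$, and $\mathrm{mFDR}(J)\le\alpha$ on all streams, has $\mathbb EN_0\ge(\log m)\,\mathbb E\sum_{j\le J}\theta_j^{-2}$.*

Fix $\alpha$ and $\beta$. With $m=1$ and $\pi=J^{-1/2}$, parts (a) and (c) show that every budgeted level-first procedure takes at least order $\log J$ times as many samples in total as ours.

With $\pi=1$ and $J$ large, parts (b) and (c) give a ratio of order at least $\log m\asymp\log\log h_*$. Part (b) includes uncorrected testing at $\alpha_j=\alpha$. Thus *controlling the FDR can be cheaper, by an unbounded factor, than running each always valid test at level $\alpha$*.

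Part (d) shows that the saving is confined to discoveries. If every experiment must have power $1-\beta$, the iterated logarithm inside $N_0$ is unavoidable.

## 5 Proofs

### 5.1 Proof of Theorem 1

After step $t$, let $A_t$ be the sum of all stakes so far, and let $V_t$ and $D_t$ be the numbers of false and of all discoveries. Since $g$ is a decreasing density, $\sum_{s\ge1}T^{-1}g(s/T)\le1$ for every $T\ge1$. Hence
$$
A_t\le a\,(1+D_{t-1}). \tag{7}
$$
Let $U_t$ be the capital of the trial that remains open after step $t$, if there is one and its nominee has $\theta_{j,i}\le0$. Otherwise let $U_t=0$. We claim that, for each $\kappa>0$, both
$$
V_t+U_t-A_t\qquad\text{and}\qquad M_t=(1+\kappa)^{V_t}(1+\kappa U_t)e^{-\kappa A_t}
$$
are supermartingales.

Neither process can increase unless step $t$ is a duel of a nominee with $\theta_{j,i}\le0$. In that case, let $b$ be the stake and $W$ the resulting capital. Each factor $\exp(Y/\sqrt m-1/(2m))$ has conditional mean at most one, so $W$ has conditional mean at most $U_{t-1}+b$. Adoption requires $W\ge1$, so
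$$
V_t+U_t\le V_{t-1}+W,\qquad (1+\kappa)^{V_t}(1+\kappa U_t)\le(1+\kappa)^{V_{t-1}}(1+\kappa W).
$$
The claim follows, using $1+\kappa(U_{t-1}+b)\le(1+\kappa U_{t-1})e^{\kappa b}$ for the second process.

For (a), stop the first process at $\tau_J\wedge t$, apply (7), and let $t\to\infty$.

For (b), fix $u\in[ea,1]$ and take $\kappa=u/a\ge e$. Suppose that the FDP first exceeds $u$ at step $t$. Then a false discovery occurs at $t$, so $V_t\ge1$, and (7) gives $A_t\le aD_t\le aV_t/u$. Therefore $M_t\ge((1+\kappa)/e)^{V_t}\ge\kappa/e$. By Ville's inequality this has probability at most $ea/u$. Integrating over $u$,
$$
\mathbb E\sup_J\mathrm{FDP}(J)\le ea+\int_{ea}^1\frac{ea}u\,du=ea\log(1/a).\qquad\square
$$

### 5.2 The length of one trial

**Lemma 1.** *Let $h=2k$ with $k\in\mathbb N$, and let $\eta\in(0,1]$. Suppose that the duels of a trial have mean $\theta\ge k^{-1/2}$. There is a variable $Z\ge1$, depending only on the infinite sequence of these duels, with $\mathbb EZ\le C/\eta$ and the following properties for every $n$.*

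*(i) If $Y_1+\dots+Y_n\le0$, then $n\le hZ$.*

*(ii) If $W_n<1$ and the flow is at least $\varphi$ during the first $n$ duels, then*
$$
n\le(1+3\eta)\,h\Big[\log\frac1a+\log_+\frac1{h\varphi}\Big]+hZ .
$$

*Proof.* Let $\xi_n=Y_1+\dots+Y_n-n\theta$ and
$$
Z'=\sup_{n\ge0}\Big(\frac{|\xi_n|}{\sqrt k}-\frac{\eta n}{4h}\Big)\ge0 .
$$
Apply Ville's inequality to $\exp(\lambda\xi_n-\lambda^2n/2)$ with $\lambda=\pm\eta/(4\sqrt k)$. This gives $\mathbb P(Z'>z)\le2e^{-\eta z/4}$, so $\mathbb EZ'\le8/\eta$. Set $Z=8Z'+5+4\log(2/\eta)$.

In case (i) we have $|\xi_n|/\sqrt k\ge2n/h$, and hence $n\le hZ'$.

In case (ii) we may assume $n\ge h$. There are at least $\eta k$ integers $m\in[k,(1+\eta)k]$. Each of them satisfies
$$
b_m\ge a\min\{\varphi,1/h\},\qquad \frac\theta{\sqrt m}-\frac1{2m}\ge\frac1{(1+\eta)h}.
$$
The logarithm of the product that multiplies $b_m$ in $W_n$ is
$$
\begin{aligned}
(n-m+1)\Big(\frac\theta{\sqrt m}-\frac1{2m}\Big)+\frac{\xi_n-\xi_{m-1}}{\sqrt m}
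&\ge\frac n{(1+\eta)h}-1-2Z'-\frac{\eta n}{4h}-\frac14\\
&\ge\frac n{(1+3\eta)h}-2Z'-\frac54 .
\end{aligned}
$$
Keeping only these terms of $W_n$, we get
$$
1>\frac\eta2\,a\min\{h\varphi,1\}\exp\Big(\frac n{(1+3\eta)h}-2Z'-\frac54\Big),
$$
which rearranges to (ii). $\square$

### 5.3 Amortizing over the stream

The next lemma is the main step. It is deterministic, and it says that little time can be spent on discoveries that arrive when the flow is low.

**Lemma 2.** *Fix any positive integers $T_1,\dots,T_J$ with sum $N$, and any $R_1,\dots,R_J\in\{0,1\}$. Let $G$ be a set of discoveries. For $j\in G$ let $h_j\in[2,h_*]$, with $\sum_{j\in G}h_j\le H$. Then for every $\eta\in(0,1]$,*
$$
\sum_{j\in G}\min\Big\{T_j,\ h_j\log_+\frac1{h_j\varphi_j}\Big\}\le(1+3\eta)H\log\Big(1+\frac NH\Big)+\eta\sum_{j\in G}T_j+\frac C\eta(H+h_*\ell_*).
$$

*Proof.* Call a discovery *giant* if its duration exceeds the total duration of all earlier discoveries, and *ordinary* otherwise. Considering the last giant of duration at most $y$ shows that
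$$
\sum_{j\text{ giant},\ T_j\le y}T_j\le2y\qquad\text{for all }y>0. \tag{8}
$$
For a giant $j$, put $L_j=N$. For an ordinary $j$, let $p(j)$ be the largest $p<j$ such that $\sum_{p\le i<j}R_iT_i\ge T_j$, and put $L_j=\sum_{p(j)\le i\le j}T_i$. Thus $L_j$ measures how far back one must look to find as much successful experimentation as $j$ itself required.

*Step 1: a covering bound.* We claim that, for every $\lambda>0$,
$$
w(\lambda):=\sum_{j:\,R_j=1}T_j\,\mathbf 1\{L_j>\lambda T_j\}\le\frac{6N}\lambda. \tag{9}
$$
The argument follows the usual proof of the Hardy–Littlewood maximal inequality. By (8), giants contribute at most $2N/\lambda$.

Let $\mathcal B$ be the set of ordinary discoveries with $L_j>\lambda T_j$, and suppose that it is nonempty. Put $j_1=\max\mathcal B$. Let $j_{q+1}$ be the largest element of $\mathcal B$ not exceeding $p(j_q)$, for as long as there is one.

The index intervals $(p(j_q),j_q]$ cover $\mathcal B$. By maximality of $p(j_q)$, the discoveries in the $q$-th interval have total duration less than $2T_{j_q}$. Also $j_{q+2}<j_{q+1}\le p(j_q)$, so no index lies in more than two of the closed intervals $[p(j_q),j_q]$. It follows that $\sum_qL_{j_q}\le2N$, and
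$$
\sum_{j\in\mathcal B}T_j\le2\sum_qT_{j_q}\le\frac2\lambda\sum_qL_{j_q}\le\frac{4N}\lambda .
$$
This proves (9).

Now let $s=1/(1+\eta)$ and $Q_j=T_j(L_j/T_j)^s$. Using $w\le N$ on $(0,1]$ and (9) on $(1,\infty)$,
$$
\sum_{j:\,R_j=1}Q_j=\int_0^\infty s\lambda^{s-1}w(\lambda)\,d\lambda\le N+\frac{6N}\eta\le\frac{7N}\eta. \tag{10}
$$

*Step 2: the flow at a discovery.* Take $j\in G$ with $T_j\ge h_j$. We claim that
$$
\frac1{h_j\varphi_j}\le\frac{12}{\eta^2}\Big(\frac{L_j}{h_j}\Big)^{1+\eta}\exp\big(2\ell_*\mathbf 1\{j\text{ giant}\}\big). \tag{11}
$$

Suppose first that $j$ is ordinary. Since $\log x\le x^{\eta/2}/\eta$, we have $g(u)\ge\eta^2(e+u)^{-1-\eta}$. For $p(j)\le i<j$ we have $eT_i+\tau_j-\tau_i\le eL_j$. By (1) and the subadditivity of $x\mapsto x^\eta$,
$$
\varphi_j\ge\frac{\eta^2}{(eL_j)^{1+\eta}}\sum_{p(j)\le i<j}R_iT_i^\eta\ \ge\ \frac{\eta^2T_j^\eta}{e^2L_j^{1+\eta}}\ \ge\ \frac{\eta^2h_j^\eta}{e^2L_j^{1+\eta}} .
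$$
This gives (11).

Suppose next that $j$ is giant, and let $x=N/h_j\ge1$. We have $\varphi_j\ge g(N)$ and $e+N\le3N$. Moreover,
$$
\log(e+N)\le\log(e+h_*)\,(1+\log x)\le e^{\ell_*}\cdot\frac2\eta\,x^{\eta/2}.
$$
These three facts give (11).

*Step 3: summation.* The indices with $T_j<h_j$ contribute at most $H$ to the sum in the lemma. For the others, $L_j/h_j\le(Q_j/h_j)^{1+\eta}$. Since $(1+\eta)^2\le1+3\eta$, inequality (11) bounds the $j$-th summand by
$$
(1+3\eta)\,h_j\log\Big(1+\frac{Q_j}{h_j}\Big)+h_j\log\frac{12}{\eta^2}+\mathbf 1\{j\text{ giant}\}\min\{T_j,2h_*\ell_*\}.
$$
For the first term, Jensen's inequality, (10) and the monotonicity of $H\mapsto H\log(1+c/H)$ give
$$
\sum_{j\in G}h_j\log\Big(1+\frac{Q_j}{h_j}\Big)\le H\log\Big(1+\frac{7N}{\eta H}\Big)\le H\log\Big(1+\frac NH\Big)+H\log\frac7\eta .
$$
The second term sums to at most $CH/\eta$. In the third, the giants with $T_j\le2h_*\ell_*/\eta$ contribute at most $4h_*\ell_*/\eta$ by (8), and each remaining giant contributes at most $\eta T_j$. $\square$

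### 5.4 Proof of Theorem 2

Apply Lemma 1 with $h=h_j$ to each non-null experiment, and call the resulting variable $Z_j$. During the first $n$ duels the flow is at least $g(\tau_{j-1}+n)$. The right side of Lemma 1(ii) therefore grows only logarithmically in $n$. By induction on $j$, all experiments end almost surely.

If a non-null experiment is abandoned, then $T_j\le h_jZ_j$ by Lemma 1(i). If it ends in a discovery, Lemma 1(ii) with $n=T_j-1$ and $\varphi=\varphi_j$ gives
$$
T_j\le(1+3\eta)\Big[h_j\log\frac1a+\min\Big\{T_j,\ h_j\log_+\frac1{h_j\varphi_j}\Big\}\Big]+2h_jZ_j .
$$
The minimum may be inserted because the inequality is trivial when the minimum equals $T_j$. Summing, and applying Lemma 2 to the set of non-null discoveries, we obtain
$$
N_1\le(1+3\eta)^2H\Big[\log\frac1a+\log\Big(1+\frac NH\Big)\Big]+4\eta N_1+\frac C\eta(H+h_*\ell_*)+2\sum_{j\in\mathcal H_1}h_jZ_j .
$$
By (4),
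$$
H\log(1+N/H)\le H\log(1+N_0/H)+\eta N_1+H\log(1/\eta).
$$
Hence, almost surely,
$$
(1-20\eta)N_1\le(1+3\eta)^2H\Big[\log\frac1a+\log\Big(1+\frac{N_0}H\Big)\Big]+\frac C\eta(H+h_*\ell_*)+2\sum_{j\in\mathcal H_1}h_jZ_j .
$$
Replace $\eta$ by $\eta/100$ and take expectations. Jensen's inequality and $\mathbb EZ_j\le C/\eta$ give (3). $\square$

### 5.5 Proof of Theorem 3

**Lemma 3.** *With probability at least $1-\delta$, Algorithm 1 stops within $C_1B_j(\delta)$ pulls, where $C_1$ is universal, and its output is as follows. In a null experiment it returns the control. In a non-null experiment it returns an alternative $i$ with $\mu_i\ge\max_k\mu_k-\epsilon$ and $\theta_{j,i}\ge\theta_j/2$.*

*Proof.* By a union bound, with probability at least $1-\delta$ every estimate in every phase $q$ has error at most $2^{-q}$. We work on this event. The arm $i_\star$ stays active. An arm deactivated in phase $q$ has $\nu_{i_\star}-\nu_i>2^{-q}$, and an arm that survives phase $q$ has $\nu_{i_\star}-\nu_i\le5\cdot2^{-q}$.

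The first stopping rule returns $i_\star$. If the second applies, the control was deactivated by phase $q-4$, so $\Delta>16\cdot2^{-q}$. The returned arm is then within $\min\{\epsilon,5\Delta/16\}$ of the best. This proves the statement about the output.

If $\Delta>0$, the algorithm has stopped by any phase $q\ge5$ with $80\cdot2^{-q}<\min\{\epsilon,\Delta\}$. So in all cases, an arm $i\ne i_\star$ is pulled only in phases with $4^q\le Cx_i$. The arm $i_\star$ is pulled no more often than some other arm. Summing over phases and arms proves the bound. $\square$

*Choice of a starting round.* Fix an experiment $j$, and let $X=\sum_{i\ne i_\star}x_i$. Then $B_j(\delta_r)=B_j(\beta)+X\log(2r^2)$. The arms with $x_i\ge X/(2K)$ carry at least half of $X$, and each of them satisfies $\log(eX)\le(K+1)\log(ex_i)$. Hence
$$
X\,(1+\log\log(eX))\le CB_j(\beta).
$$
When $2^r\ge X$, we also have $\log(2r^2)\le C[1+\log\log(eX)+\log(2^r/X)]$. Finally, $h_j\le6x_0$ in a non-null experiment.

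Given a universal constant $C_2$, we can therefore choose $r_0\ge10$ with $2^{r_0}\le CB_j(\beta)$ such that, for all $r\ge r_0$,
$$
2^r\ge C_1B_j(\delta_r),\qquad\text{and}\qquad 2^r\ge C_2h_j\ \text{ if $j$ is non-null.}
$$

*Bad rounds.* Call a round $r\ge r_0$ *bad* in either of two cases:

- the event of Lemma 3 fails for its run of Algorithm 1, imagined without the cutoff;
- that event holds, $j$ is non-null, and the trial has $4h_jZ>2^{r-1}$, where $Z$ comes from Lemma 1 with $h=4h_j$ and $\eta=1$.

Given the past, a round that is reached is bad with probability at most $\delta_r+Ch_j2^{-r}$. This is at most $1/100$ if $C_2$ is large enough.

A round $r\ge r_0$ that is not bad ends a null experiment. By Lemma 1(ii), it ends a non-null experiment with a discovery unless
$$
2^r\le32h_j\Big[\log\frac1a+\log_+\frac1{h_j\varphi}\Big], \tag{12}
$$
where $\varphi$ is the flow at the end of the round.

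Since $\varphi\ge g(\tau_{j-1}+2^{r+2})$, inequality (12) fails once $2^r\ge c_j\log(e+\tau_{j-1})$, for some non-random $c_j$. Each later round $r\ge r_0$ ends the experiment with conditional probability at least $0.99$, while the round budgets only double. By induction on $j$, every $\mathbb ET_j$ is finite.

With probability at least $1-\sum_r\delta_r\ge1-\beta$, the event of Lemma 3 holds in every round. Since the experiment ends almost surely, part (a) follows.

*Total cost.* Let $\bar r$ be the last round, so that $2^{\bar r-1}\le T_j\le2^{\bar r+2}$. Let $F_j$ be the sum of $2^r$ over the bad rounds that are reached. Then
$$
\mathbb EF_j\le\frac1{100}\,\mathbb E\sum_{r\le\bar r}2^r\le\frac4{100}\,\mathbb ET_j .
$$
There are three cases.

- If $\bar r\le r_0$, then $T_j\le CB_j(\beta)$.
- If $\bar r>r_0$ and one of the last two rounds is bad, then $T_j\le8F_j$.
- Otherwise $j$ is a non-null discovery, and (12) holds with $r=\bar r-1$ and some $\varphi\ge\varphi_j$. Hence
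$$
T_j\le256\Big[h_j\log\frac1a+\min\Big\{T_j,\ h_j\log_+\frac1{h_j\varphi_j}\Big\}\Big].
$$

Sum over $j$, and apply Lemma 2 and (4) with $\eta=1/5120$. This gives
$$
N\le C\sum_{j\le J}B_j(\beta)+8\sum_{j\le J}F_j+256H\log\frac1a+\frac N4+C(H+h_*\ell_*).
$$
The control arms' terms in $B_j(\beta)$ show that $H+h_*\ell_*\le C\sum_jB_j(\beta)$. After taking expectations, the terms involving $F_j$ and $N/4$ total at most $0.57\,\mathbb EN$. This is finite and can be moved to the left. A step uses at most two pulls, so (b) follows. $\square$

### 5.6 Proofs of Theorems 4 and 5

We use the standard change-of-measure inequality; see for example [19]. Let $T$ be the sample size of a randomized sequential test on $\mathcal N(\theta,1)$ data. If the event $A\subseteq\{T<\infty\}$ is determined when the test stops, then
$$
\frac{(\theta-\theta')^2}2\,\mathbb E_\theta T\ge\mathbb P_\theta(A)\log\frac1{\mathbb P_{\theta'}(A)}-\log2. \tag{13}
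$$

A procedure and a distribution $\Pi$ of effects define a single *pooled test* $(R,T)$. Draw $j$ uniformly from $\{1,\dots,J\}$, simulate the first $j-1$ experiments with effects drawn from $\Pi$, and supply the real data as experiment $j$. Because the effects are independent,
$$
\mathbb EN_1=J\int_{\theta>0}\mathbb E_\theta T\,d\Pi(\theta).
$$
The same identity holds for $\mathbb EN_0$ with $\theta<0$. The pooled test inherits power $1-\beta$.

*Proof of Theorem 4.* The mFDR condition gives $\mathbb EV(J)\le\alpha(\mathbb EV(J)+\pi J+1)$, so $\mathbb EV(J)\le4\alpha\pi J$. Also $\mathbb EV(J)=J(1-\pi)\,\mathbb P_{-\rho\theta}(R=1)$, so $\mathbb P_{-\rho\theta}(R=1)\le8\alpha\pi$. Apply (13) with $\theta'=-\rho\theta$ and $A=\{R=1\}$, and use $\mathbb EH=2\pi J/\theta^2$. $\square$

The next lemma uses the argument by disjoint time windows that underlies [2, 13].

**Lemma 4.** *Let $\bar a\le1/10$, $\Lambda\ge\max\{50,10\log(m/\bar a)\}$ and $\vartheta_k=\vartheta_0\Lambda^{-k}$ with $\vartheta_0>0$. Suppose that a test stops with $R=1$ with probability at most $\bar a$ when $\theta=0$, and with probability at least $4/5$ when $\theta\in\{\vartheta_1,\dots,\vartheta_m\}$. Then the numbers $u_k=\vartheta_k^2\,\mathbb E_{\vartheta_k}T/2$ satisfy*
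$$
\frac1m\sum_{k=1}^mu_k\ge\frac12\log\frac m{8\bar a}.
$$

*Proof.* Let $n_k=2\Lambda/\vartheta_k^2$ and $A_k=\{R=1,\ n_{k-1}<T\le n_k\}$, and put $a_k=\mathbb P_0(A_k)$. The events are disjoint, so $\sum_ka_k\le\bar a$.

By Pinsker's inequality, the laws of the first $\lfloor n_{k-1}\rfloor$ observations under $0$ and under $\vartheta_k$ are within total variation distance $(2\Lambda)^{-1/2}\le1/10$. Hence $\mathbb P_{\vartheta_k}(R=1,\ T\le n_{k-1})\le1/5$.

If $u_k\le\Lambda/10$, Markov's inequality gives $\mathbb P_{\vartheta_k}(T>n_k)\le1/10$. Then $\mathbb P_{\vartheta_k}(A_k)\ge1/2$, and (13) gives $u_k\ge\frac12\log(1/a_k)-\log2$. If instead $u_k>\Lambda/10$, then $u_k\ge\log(m/\bar a)$. In both cases,
$$
u_k\ge\frac12\log\frac1{a_k+\bar a/m}-\log2 .
$$
Average over $k$ and apply Jensen's inequality. $\square$

*Proof of Theorem 5.* The product $\Pi(\{\vartheta_k\})\,\vartheta_k^{-2}$ does not depend on $k$, and $2\lceil\vartheta_k^{-2}\rceil\le4\vartheta_k^{-2}$. For the pooled test we therefore have
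$$
\mathbb EN_1=\Big(\mathbb E\sum_{j\in\mathcal H_1}\frac2{\theta_j^2}\Big)\frac1m\sum_ku_k\ \ge\ \frac{\mathbb EH}2\cdot\frac1m\sum_ku_k. \tag{14}
$$
For a level-first procedure, $\mathbb P_0(R=1)\le\bar\alpha:=J^{-1}\,\mathbb E\sum_{j\le J}\alpha_j$.

(a) The budget gives $J\bar\alpha\le\alpha(1+\pi J+J\bar\alpha)$, so $\bar\alpha\le4\alpha\pi$. Apply Lemma 4 with $\bar a=4\alpha\pi$, and then (14).

(b) Apply Lemma 4 with $\bar a=1/10$, and then (14).

(c) Since $\sum_{k=1}^m\vartheta_k^2\le\pi$, we have $\mathbb EH\ge J$. Rule (6) gives $\mathbb EN_0\le CJ\log(1/\beta)$. Now average (5), with $\eta=1$, over the stream.

(d) On a stream of nulls, the mFDR condition gives $\mathbb EV(J)\le\alpha/(1-\alpha)\le1/5$. So the pooled test abandons with probability at least $4/5$ at each $-\vartheta_k$. At every $\theta>0$ it abandons with probability at most $\beta$. The same bound holds at $\theta=0$, because the probability of abandoning by any fixed time is continuous in $\theta$. Apply Lemma 4 with $\bar a=1/10$, reversing the signs of the data and exchanging the two decisions. The equality in (14), written for $N_0$, completes the proof. $\square$

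## 6 Discussion

Correcting for monitoring inside each experiment, and for multiplicity outside it, can lose unbounded factors in sample size. When both corrections draw on one budget measured in samples, the cost of discovery is that of tests with known effects, plus one logarithm of a traffic ratio and one iterated logarithm for the whole stream.

This does not conflict with Farrell's theorem, because an individual trial of Procedure 1 need not be an always valid test at level $\alpha$. The cap on the stakes does ensure that a null nominee is adopted within $n$ duels with probability at most $a(1+\log n)$. A scientist who needs an always valid guarantee for each discovery separately must pay the price in Theorem 5(b).

Several limitations remain. We have not optimized the universal constants or run simulations. Theorem 4 concerns mFDR control, and we do not claim it for procedures that control only the FDR. Theorem 5(a) does not cover rules that refund wealth according to the observed $p$-value, although Theorem 5(b) does when their levels are at most $1/10$. For several alternatives our bound holds only up to constant factors, and it keeps the usual logarithms in the search for a nominee. It would be interesting to combine Procedure 1 with the instance-optimal search of [14], and to extend Lemma 2 to overlapping experiments.
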